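# Sequential Clarke mechanism: a short proof of tax minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Estévez-Fernández gave strategies for the sequential Clarke mechanism in three public project problems. These strategies are dominant, in the sense of being best responses to any fixed announcements of the other players. Whenever they depart from truth-telling, they minimize the tax of every other player among the announcements that preserve the decision. We derive both properties, for all three problems, from one inequality. A single announcement in the first problem needs an additional one-line calculation.

## 1 Introduction

### 1.1 Motivation

In the Clarke mechanism a player's announcement affects his own utility only through the decision. It can affect the taxes of the other players even when the decision stays the same. So a player who already knows the decision may be able to help the others at no cost.

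For instance, let two players share equally the cost 10 of a project. Player 1 announces the value 8. Player 2, whose value is 3 and who may announce any number in $[0,4]$, now knows that the project will be carried out if he is truthful. Three of his options are listed below.

| announcement of player 2 | project carried out | tax of player 1 | tax of player 2 |
|:-:|:-:|:-:|:-:|
| 2 | yes | 3 | 0 |
| 3 | yes | 2 | 0 |
| 4 | yes | 1 | 0 |

Player 2 is indifferent among them, and he helps player 1 most by supporting the decision as strongly as he can.

### 1.2 Sequential Clarke mechanism

The main result of Apt and Estévez-Fernández [2007] establishes this phenomenon for three decision problems. It consists of their Theorems 7.1, 8.1 and 9.1, on dominance, and Theorems 7.2, 8.2 and 9.2, on taxes. We prove all six statements.

The proof rests on one observation. Suppose that player $i$ announces the type most favourable to the decision $e$. This minimizes, for every group of players containing $i$, the group's gain from replacing $e$ by another decision.

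- For the group of all players this shows, subject to a condition on ties, that $e$ is still chosen. Dominance follows.
- For the group of all players except $j$ the largest such gain is the tax of player $j$. So this tax is minimized.

Thus the dominance claims and the tax claims are instances of the same inequality.

### 1.3 Related work

The strategies and the theorems about them are due to Apt and Estévez-Fernández [2007]. They give six separate proofs, with twelve cases in total, and work out the taxes explicitly. The shortest earlier proof known to us is that of Theorem 2 in Apt and Estévez-Fernández [2008]. It covers only the public project with types in $[0,c]$, and it uses a closed formula for the taxes and five cases. Here that problem is a direct instance of Lemma 4.1, which needs no such formula and also handles the choice among several projects. Apt and Markakis [2008] study similar strategies in auctions.

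Our ingredients have known sources. Note 3.1 is the argument of Groves [1973], which the above papers use for the same purpose. Comparing types by utility differences is the idea behind the positive association of differences of Roberts [1979], a relative of the monotonicity of Maskin [1999]; see also Carbajal and Müller [2015]. That joint misreporting can lower Clarke taxes is classical; see Bennett and Conn [1977] and Green and Laffont [1979].

Two steps come from the 2007 paper itself. A termwise comparison of maxima occurs in the proof of its Theorem 9.2, and the calculation that ends our proof of Theorem 5.1 occurs in the proof of its Theorem 7.2. Our contribution is to reduce the decision claims and the tax claims of all three problems to one comparison.

### 1.4 Plan of the paper

Sections 2 and 3 fix the definitions. Section 4 contains the general argument. Section 5 applies it to the two problems about a single project, and Section 6 to the choice among several projects. No result from the literature is assumed.

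## 2 Preliminaries

Let $D$ be a finite set of ***decisions*** and $N:=\{1,\dots,n\}$ a set of players. Player $i$ has a set $\Theta_i$ of ***types*** and a ***utility function*** $v_i:D\times\Theta_i\to\mathbb R$. Put $\Theta:=\Theta_1\times\dots\times\Theta_n$. We write $(x,\theta_{-i})$ for $\theta\in\Theta$ with its $i$th entry replaced by $x$.

A decision is ***efficient at*** $\theta$ if it maximizes $\sum_k v_k(d,\theta_k)$ over $d\in D$. Throughout, $f:\Theta\to D$ is a ***decision rule*** such that $f(\theta)$ is efficient at $\theta$ for every $\theta$.

When $\theta$ is announced, the ***Clarke mechanism*** (Clarke [1971]) takes the decision $f(\theta)$ and gives player $j$ the transfer

$$
t_j(\theta):=-\max_{d\in D}\sum_{k\ne j}\bigl(v_k(d,\theta_k)-v_k(f(\theta),\theta_k)\bigr)\le 0. \tag{1}
$$

The amount $|t_j(\theta)|$ is his ***tax***. If player $i$ has type $\theta_i$ and announces $x$, while the others announce $\theta_{-i}$, then his ***final utility*** is

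$$
v_i(f(x,\theta_{-i}),\theta_i)+t_i(x,\theta_{-i}).
$$

## 3 Sequential decision problems

The players now announce their types publicly, in the order $1,\dots,n$. A ***strategy*** of player $i$ is a function $s_i:\Theta_1\times\dots\times\Theta_i\to\Theta_i$. Its arguments are the earlier announcements and his own type.

Following Apt and Estévez-Fernández [2007], we call $s_i$ ***dominant*** if for every $\theta\in\Theta$ the announcement $x=s_i(\theta_1,\dots,\theta_i)$ maximizes the final utility of player $i$. The announcements $\theta_{-i}$, including the later ones, are held fixed in this definition. In their 2008 paper such strategies are called optimal.

An announcement $a\in\Theta_i$ is ***tax minimal at*** $\theta$ if

1. $f(a,\theta_{-i})=f(\theta)$, and
2. $t_j(a,\theta_{-i})\ge t_j(x,\theta_{-i})$ for all $j\ne i$ and all $x\in\Theta_i$ with $f(x,\theta_{-i})=f(\theta)$.

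A strategy $s_i$ is ***tax minimizing*** if for every $\theta\in\Theta$ the announcement $s_i(\theta_1,\dots,\theta_i)$ either equals $\theta_i$ or is tax minimal at $\theta$.

**Note 3.1.** *Every tax minimizing strategy is dominant.*

**Proof.** By (1), the final utility of player $i$ from announcing $x$ is

$$
\sum_{k} v_k(f(x,\theta_{-i}),\theta_k)-\max_{d\in D}\sum_{k\ne i}v_k(d,\theta_k).
$$

The second term does not involve $x$. By efficiency the first is maximal whenever $f(x,\theta_{-i})=f(\theta)$. This equality holds for $x=\theta_i$ and for every tax minimal $x$. $\square$

## 4 Sequential Clarke mechanism

Call a type $a\in\Theta_i$ ***extreme for*** a decision $e$ if

$$
v_i(d,a)-v_i(e,a)\le v_i(d,x)-v_i(e,x)\qquad\text{for all } d\in D,\ x\in\Theta_i.
$$

Intuitively, no type of player $i$ is less eager than $a$ to give up $e$, whatever the alternative.

**Lemma 4.1.** *Let $\theta\in\Theta$ and $e:=f(\theta)$. Assume the following condition on ties:*

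> (T) *$e$ is the only efficient decision at $\theta$, or $f$ selects $e$ wherever $e$ is efficient.*

*Then every $a\in\Theta_i$ that is extreme for $e$ is tax minimal at $\theta$.*

**Proof.** For a set $S$ of players containing $i$, let

$$
G_S(d,x):=v_i(d,x)-v_i(e,x)+\sum_{k\in S\setminus\{i\}}\bigl(v_k(d,\theta_k)-v_k(e,\theta_k)\bigr)
$$

be the gain of $S$ from replacing $e$ by $d$ when player $i$ announces $x$. Since $a$ is extreme for $e$,

$$
G_S(d,a)\le G_S(d,x)\qquad\text{for all } d\in D,\ x\in\Theta_i. \tag{2}
$$

Take $S=N$. Then $G_N(d,a)\le G_N(d,\theta_i)\le0$ for all $d$. So $e$ is efficient at $(a,\theta_{-i})$, and it is the only efficient decision there if it is the only one at $\theta$. By (T), $f(a,\theta_{-i})=e$.

Take $S=N\setminus\{j\}$, where $j\ne i$. If $f(x,\theta_{-i})=e$, then (1) and (2) give

$$
t_j(a,\theta_{-i})=-\max_{d}G_S(d,a)\ \ge\ -\max_{d}G_S(d,x)=t_j(x,\theta_{-i}). \qquad\square
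$$

It remains to recognize the extreme types in each problem.

## 5 Example: public project I and II

A project of cost $c$ is either carried out or not:

- $D=\{0,1\}$,
- $v_i(d,\theta_i):=d\,(\theta_i-\frac cn)$,
- $f(\theta):=1$ if $\sum_k\theta_k\ge c$, and $f(\theta):=0$ otherwise.

The two versions of the problem differ in their sets of types.

- In ***version I***, each $\Theta_i$ is an arbitrary set of non-negative reals containing $0$ and $c$. We then put $r_i:=c$.
- In ***version II***, each $\Theta_i$ is an interval $[0,r_i]$ with $r_i\ge0$.

**Theorem 5.1.** *In both versions the following strategy of player $i$ is tax minimizing and dominant in the sequential Clarke mechanism:*

$$
s_i(\theta_1,\dots,\theta_i):=
\begin{cases}
r_i & \text{if } \sum_{k\le i}\theta_k\ge c,\\[2pt]
0 & \text{if } \sum_{k\le i}\theta_k+\sum_{k>i}r_k<c,\\[2pt]
\theta_i & \text{otherwise.}
\end{cases}
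$$

In version I the second alternative says precisely that $i=n$ and $\sum_k\theta_k<c$. So this theorem comprises Theorems 7.1, 7.2, 8.1 and 8.2 of Apt and Estévez-Fernández [2007].

**Proof.** The rule $f$ resolves every tie in favour of $1$, so (T) always holds. The difference $v_i(1,x)-v_i(0,x)$ increases with $x$. Hence the least type is extreme for decision $0$, and the greatest type, if there is one, is extreme for decision $1$.

In the first alternative $f(\theta)=1$, and in the second $f(\theta)=0$. So by Lemma 4.1 the announcement is tax minimal in both, except possibly when $r_i$ is announced and is not the greatest type.

That exception arises only in version I, where $r_i=c$. There $f(c,\theta_{-i})=1=f(\theta)$. Moreover, every $j\ne i$ pays no tax, because the announced utilities of the players other than $j$ for decision $1$ add up to at least $c-\frac{n-1}{n}c\ge0$. So $c$ is tax minimal too. Dominance follows from Note 3.1. $\square$

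**Example 5.2.** The situation in Section 1.1 is an instance of version II, with $c=10$ and $r_2=4$. The least possible tax of player 1 there is 1. So in version II the announcement $r_i$ need not reduce the other players' taxes to zero. The original proof of Theorem 8.2 refers at this point to the zero-tax argument for version I, which does not carry over as written. Lemma 4.1 supplies the required step.

## 6 Example: choosing a project

One of $m$ projects is to be selected, and a type lists a player's values for all of them:

- $D=\{1,\dots,m\}$,
- $\Theta_i\subseteq[0,r_{i1}]\times\dots\times[0,r_{im}]$,
- $v_i(d,\theta_i):=\theta_{id}$,
- $f(\theta)$ maximizes $\sum_k\theta_{kd}$ over $d$.

Ties may be resolved in any way. In particular, the result below holds for each outcome of a random tie-breaking.

Let $b_i^e$ be the vector with $r_{ie}$ in position $e$ and $0$ elsewhere. Given $\theta_1,\dots,\theta_i$, call project $e$ a ***sure winner*** if

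$$
\sum_{k\le i}\theta_{ke}>\sum_{k\le i}\theta_{kd}+\sum_{k>i}r_{kd}\qquad\text{for all } d\ne e. \tag{3}
$$

There is at most one sure winner. As in the original theorem, it is understood that the vectors prescribed below belong to $\Theta_i$, since otherwise they would not define a strategy.

**Theorem 6.1.** *The following strategy of player $i$ is tax minimizing and dominant in the sequential Clarke mechanism:*

$$
s_i(\theta_1,\dots,\theta_i):=
\begin{cases}
b_i^e & \text{if } e \text{ is a sure winner},\\[2pt]
\theta_i & \text{if there is no sure winner.}
\end{cases}
$$

This theorem comprises Theorems 9.1 and 9.2 of Apt and Estévez-Fernández [2007]. We place the non-zero entry of $b_i^e$ at the winning project, as their proofs do, and we prescribe truth-telling in all remaining situations.

**Proof.** Let $e$ be a sure winner. The left side of (3) is at most $\sum_k\theta_{ke}$ and the right side is at least $\sum_k\theta_{kd}$. So $e$ is the only efficient decision at $\theta$, which gives $f(\theta)=e$ and (T). The type $b_i^e$ is extreme for $e$, since $0-r_{ie}\le x_d-x_e$ for all $d\ne e$ and $x\in\Theta_i$. Now apply Lemma 4.1 and Note 3.1. $\square$

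**Example 6.2.** Let three players have the types $(9,0,2)$, $(0,4,3)$ and $(1,2,3)$, and let $r_{31}=2$. Under truth-telling project 1 is selected and the taxes are $5,0,0$. If player 3 instead announces $b_3^1=(2,0,0)$, project 1 is still selected and the taxes become $2,0,0$. No announcement of player 3 that preserves the decision brings the tax of player 1 below 2.

## References

K. R. Apt and A. Estévez-Fernández [2007]. Sequential mechanism design. arXiv:0705.2170.

K. R. Apt and A. Estévez-Fernández [2008]. Sequential pivotal mechanisms for public project problems. arXiv:0810.1383.

K. R. Apt and V. Markakis [2008]. Optimal strategies in sequential bidding. arXiv:0810.3182.

E. Bennett and D. Conn [1977]. The group incentive properties of mechanisms for the provision of public goods. *Public Choice*, 29, pp. 95–102.

J. C. Carbajal and R. Müller [2015]. Implementability under monotonic transformations in differences. *Journal of Economic Theory*, 160, pp. 114–131.

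E. H. Clarke [1971]. Multipart pricing of public goods. *Public Choice*, 11, pp. 17–33.

J. Green and J.-J. Laffont [1979]. On coalition incentive compatibility. *Review of Economic Studies*, 46, pp. 243–254.

T. Groves [1973]. Incentives in teams. *Econometrica*, 41, pp. 617–631.

E. Maskin [1999]. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66, pp. 23–38.

K. Roberts [1979]. The characterization of implementable choice rules. In: *Aggregation and Revelation of Preferences*, J.-J. Laffont, ed., North-Holland, pp. 321–349.
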